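# A direct proof of weak convergence of a proximal-descent algorithm under Tseng-type assumptions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone operator; Forward–backward splitting; Proximal-descent algorithm; Line search; Weak convergence

**Abstract.** We give a short proof of the weak convergence theorem of Huang and Dong for their proximal-descent algorithm, which seeks a zero of $F+B$ in a real Hilbert space, where $F$ is continuous monotone and $B$ is maximal monotone. The algorithm and the hypotheses are unchanged: the projection set lies in $\operatorname{dom}B$ and contains a solution, $F+B$ is maximal monotone, and on bounded parts of the projection set $F$ satisfies a uniform continuity condition and the least norm of $F+B$ is bounded. One brief lemma on the distance from $(x,0)$ to the graph replaces the original analysis of the forward–backward step as a function of its step length. The proof also avoids two assertions that the original argument leaves unjustified.

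## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $F:\mathcal H\to\mathcal H$ is continuous and monotone, and $B:\mathcal H\to2^{\mathcal H}$ is maximal monotone. The problem is to solve

$$0\in T(x),\qquad T:=F+B. \tag{1}$$

The forward–backward method [1,2] replaces the current point $x$ by

$$x(\alpha):=(I+\alpha B)^{-1}(x-\alpha F(x)),\qquad \alpha>0. \tag{2}$$

Monotonicity of $F$ alone does not make this method converge. Tseng [3] obtained convergence by following (2) with a second forward step and a projection onto a closed convex set $\mathcal X$ that contains a solution. Dong [4] studied a relaxed version, which extends the projection methods of [5–7].

Huang and Dong [8] equipped this *proximal-descent algorithm* with a self-adaptive search, which backtracks by a factor $\beta\in(0,1)$ from the previous step length. Their main theorem [8, Theorem 1] asserts weak convergence of the iterates $x^k$ under Assumption 1 below, which does not require $F$ to be Lipschitz continuous. Its proof rests on the monotonicity in $\alpha$ of both $\|x-x(\alpha)\|$ and $\|x-x(\alpha)\|/\alpha$, and on Tseng's formula for the limit of the latter as $\alpha\to0$. It also uses two assertions about the step lengths $\alpha_k$:

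* **(A)** $\|x^k-x^k(\alpha_k)\|\to0$.
* **(B)** Along every subsequence with $\alpha_k\to0$, the value $\alpha_k/\beta$ eventually fails the search test.

Neither is established in [8]; see Remark 1. Later proofs for related methods [9–11] restart the search from a fixed value at each iteration, which makes (B) automatic, so they do not cover the rule of [8]. A variant without restarts is mentioned in [10, Remark 4.6], for a different method and without a separate proof.

This paper proves the theorem of [8] as stated. The proof has three features.

* It needs neither of the two monotonicity properties, nor the limit formula. One short lemma treats accepted steps, rejected steps and termination of the search.
* If (A) and (B) are granted, that lemma and the usual Fejér inequality already give the theorem (Remark 2).
* It does not assume (A) or (B). A Cauchy estimate takes the place of (A), and a comparison with one exact proximal step takes the place of (B).

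Several ingredients are borrowed. The Fejér inequality is that of [4,8]. Treating a rejected trial point as an approximate solution follows [3] and [9, Theorem 2.3], and termination is deduced from closedness of the graph as in [11, Proposition 3.3]. Comparing a scheme with exact proximal steps is the idea behind almost-orbits, surveyed in [12]. The fact that such steps do not increase the residual is classical [13].

## 2. Preliminaries

This section recalls three standard facts and proves two lemmas that do not involve the algorithm.

For a nonempty closed convex set $C$, let $P_C$ be the projection onto $C$ and $N_C$ its normal cone operator. For $A:\mathcal H\to2^{\mathcal H}$ with nonempty graph, put

$$D_A(x):=\inf\{\|x-u\|^2+\|w\|^2:\ w\in A(u)\}. \tag{3}$$

This is the squared distance from $(x,0)$ to the graph of $A$. The following facts can be found in [14].

* **(P1)** (Minty) If $A$ is maximal monotone and $\lambda>0$, every $z\in\mathcal H$ has a unique representation $z=u+\lambda w$ with $w\in A(u)$. The map $z\mapsto u=(I+\lambda A)^{-1}(z)$ is nonexpansive.
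* **(P2)** The graph of a maximal monotone $A$ is sequentially weak–strong closed. Hence $z^j\rightharpoonup z$ and $D_A(z^j)\to0$ imply $0\in A(z)$.
* **(P3)** (Opial) If $p$ and $q$ are weak cluster points of $\{x^k\}$, and both $\|x^k-p\|$ and $\|x^k-q\|$ converge, then $p=q$.

The first lemma combines the classical extension of a monotone operator within a convex set (see [14, Chapter 21]) with Minty's device of testing at an intermediate point.

**Lemma 1.** *Let $C$ be a nonempty closed convex set such that every $T(v)$, $v\in C$, has an element of norm at most $m$. Then there is a maximal monotone operator $M$ with $\operatorname{dom}M\subset C$ such that*

$$\langle x-u,w\rangle\le\langle 2y-x-u,s\rangle+2m\|x-y\| \tag{4}$$

*whenever $x\in C$, $s\in T(y)$ and $w\in M(u)$.*

**Proof.** By Zorn's lemma, $T+N_C$ has a maximal monotone extension $M$. Let $w\in M(u)$, $u'=P_C(u)$ and $t'\in T(u')$. For all $n\ge0$ we have $t'+n(u-u')\in M(u')$, so $n\|u-u'\|^2\le\langle u-u',w-t'\rangle$. Thus $u=u'\in C$.

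Now let $v=(x+u)/2\in C$, and take $t\in T(v)\subset M(v)$ with $\|t\|\le m$. Monotonicity of $M$ and of $T$ gives

$$\langle x-u,t-w\rangle\ge0,\qquad\langle 2y-x-u,s-t\rangle\ge0.$$

Add these inequalities and use $\langle x-y,t\rangle\le m\|x-y\|$. □

The second lemma is an excursion argument of a kind familiar from gradient methods with errors; compare [15].

**Lemma 2.** *Let $d_k,\varepsilon_k\ge0$ satisfy*

$$\liminf_{k\to\infty} d_k=0,\qquad\varepsilon_k\to0,\qquad\sum_{k:\,d_k\ge\eta}\varepsilon_k<\infty\quad\text{for every }\eta>0. \tag{5}$$

*Call a subsequence **good** if $d_k\to0$ along it. Suppose that $h_{k+1}\le h_k+c\,\varepsilon_k$ for a constant $c\ge 0$, and that $h_k$ tends to the same real number $\ell$ along every good subsequence. Then $h_k\to\ell$.*

**Proof.** Fix $\tau>0$. There is $\eta>0$ such that $|h_k-\ell|\le\tau$ for all large $k$ with $d_k<\eta$, since otherwise some good subsequence would violate the hypothesis.

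For large $k$, let $i\le k\le j$ be the indices nearest to $k$ with $d_i<\eta$ and $d_j<\eta$. By (5) they exist and tend to infinity with $k$. Since $d_n\ge\eta$ for $i<n<j$, (5) also gives $\sigma_k:=c\sum_{i\le n<j}\varepsilon_n\to0$. For large $k$,

$$\ell-\tau-\sigma_k\le h_j-\sigma_k\le h_k\le h_i+\sigma_k\le\ell+\tau+\sigma_k .$$

As $\tau$ is arbitrary, $h_k\to\ell$. □

## 3. Algorithm

In this section we state the algorithm of [8] and record what is needed about its step lengths.

The point $x(\alpha)$ of (2) satisfies

$$\frac{x-x(\alpha)}{\alpha}-F(x)+F(x(\alpha))\in T(x(\alpha)), \tag{6}$$

$$\|x-x(\alpha)\|\le\alpha\|t\|\qquad\text{for every }t\in T(x). \tag{7}$$

Indeed, (6) restates (2), and (7) follows from (P1) and $x=(I+\alpha B)^{-1}(x-\alpha F(x)+\alpha t)$. In particular, $x(\alpha)=x$ if and only if $x$ solves (1).

Given $\rho\in(0,1)$, we call $\alpha$ *accepted* at $x$ if

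$$\alpha\langle x-x(\alpha),F(x)-F(x(\alpha))\rangle\le(1-\rho)\|x-x(\alpha)\|^2, \tag{8}$$

and *rejected* otherwise. As in [8], $\mathcal X$ is a closed convex set containing a solution of (1).

**Algorithm 1** (proximal-descent algorithm [8])**.**

**Step 0.** Take $x^0\in\mathcal X$, $\beta,\rho\in(0,1)$, $\theta\in(0,2)$ and a natural number $K$. Put $\alpha_{-1}=1$ and $k=0$.

**Step 1.** Put $\tilde\alpha_{k-1}=\alpha_{k-1}$ if $F$ is strongly monotone or $k\le K$, and $\tilde\alpha_{k-1}=2\alpha_{K-1}$ otherwise. Let $\alpha_k$ be the largest value accepted at $x^k$ among

$$\tilde\alpha_{k-1}/\beta,\quad\alpha_{k-1},\quad\alpha_{k-1}\beta,\quad\alpha_{k-1}\beta^2,\quad\ldots$$

**Step 2.** Put $y^k=x^k(\alpha_k)$. Stop if $y^k=x^k$.

**Step 3.** With $g^k=x^k-y^k-\alpha_kF(x^k)+\alpha_kF(y^k)$, put

$$\gamma_k=\frac{\theta\rho\|x^k-y^k\|^2}{\|g^k\|^2},\qquad x^{k+1}=P_{\mathcal X}(x^k-\gamma_kg^k).$$

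Increase $k$ by one and return to Step 1.

**Remark 1.** Concerning (A), the Fejér inequality [8, (24)] gives only $\|x^k-y^k\|^2/\|g^k\|\to0$. The point $y^k$ may lie outside $\mathcal X$, and no bound on $F(y^k)$, hence on $g^k$, is proved there. Concerning (B), suppose that $F$ is not strongly monotone, $k>K$, and $\alpha_k=\alpha_{k-1}$ is small. Then $\alpha_k/\beta$ is not a trial value, so Step 1 does not tell us whether it is rejected. We use only the following weaker information.

**Lemma 3.** *Suppose that Algorithm 1 generates an infinite sequence.*

(i) *The sequence $\{\alpha_k\}$ is bounded. If $\inf\alpha_k>0$, it takes finitely many values.*

(ii) *If $\inf\alpha_k=0$, then along some subsequence $\alpha_k\to0$ and $\alpha_k/\beta$ is rejected at $x^k$.*

**Proof.** If $F$ is strongly monotone with modulus $\mu$, then (8) gives $\alpha_k\le(1-\rho)/\mu$. Otherwise, induction gives $\alpha_k\le2\alpha_{K-1}/\beta$ for $k\ge K$. Each $\alpha_k$ equals $\beta^i$ or $2\beta^i$ for some integer $i$, so (i) follows.

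In both cases $\tilde\alpha_{k-1}/\beta\ge\alpha_{k-1}$ for all $k$. So if $\alpha_k<\alpha_{k-1}$, then $\alpha_k/\beta$ is a trial value larger than $\alpha_k$, and is therefore rejected. For (ii), take the indices at which $\alpha_k$ is smaller than all its predecessors. □

## 4. Convergence

We now prove the theorem under the hypotheses of [8], which are adapted from [3].

**Assumption 1.** *We have $\mathcal X\subset\operatorname{dom}B$, and the following hold.*

(i) *If $\{z^j\}\subset\mathcal X$ and $\{v^j\}\subset\operatorname{dom}B$ are weakly convergent and $\|z^j-v^j\|\to0$, then $\|F(z^j)-F(v^j)\|\to0$.*

(ii) *$\operatorname{dist}(0,T(z^j))$ is bounded for every weakly convergent sequence $\{z^j\}\subset\mathcal X$.*

(iii) *$T$ is maximal monotone.*

Bounded sequences have weakly convergent subsequences, so (i) and (ii) remain true with "bounded" in place of "weakly convergent". In particular, $\operatorname{dist}(0,T(\cdot))$ is bounded on bounded subsets of $\mathcal X$.

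**Lemma 4.** *Let Assumption 1 hold, and let $\{z^j\}\subset\mathcal X$ and $\{a_j\}\subset(0,\infty)$ be bounded. Then $D_T(z^j)\to0$ in each of the following cases:*

(a) *$\|z^j-z^j(a_j)\|/a_j\to0$;*

(b) *$a_j\to0$ and each $a_j$ is rejected at $z^j$.*

**Proof.** Put $v^j=z^j(a_j)$. In both cases $z^j-v^j\to0$; in case (b) this follows from (7) and Assumption 1(ii). Hence $F(z^j)-F(v^j)\to0$. In case (b), the failure of (8) gives

$$(1-\rho)\|z^j-v^j\|/a_j<\|F(z^j)-F(v^j)\|,$$

so (a) holds too. In either case the element of $T(v^j)$ given by (6) tends to zero. □

**Theorem 1.** *Let $\mathcal X$ be a closed convex set containing a solution of (1), and let Assumption 1 hold. Then Algorithm 1 is well defined. It either stops at a solution of (1) or generates a sequence that converges weakly to a solution of (1) in $\mathcal X$.*

**Proof.** If all trial values were rejected at some $x^k$, Lemma 4(b) with $z^j\equiv x^k$ would give $D_T(x^k)=0$, and $x^k$ would be a solution by (P2). But at a solution every value is accepted. So Step 1 terminates. A stop in Step 2 occurs only at a solution. When there is no stop, put

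$$s^k=g^k/\alpha_k\in T(y^k),\qquad e_k=\|x^k-y^k\|/\alpha_k>0 .$$

By (8),

$$\langle x^k-y^k,s^k\rangle\ge\rho e_k\|x^k-y^k\|,\qquad\text{so}\qquad\|s^k\|\ge\rho e_k>0. \tag{9}$$

Thus Step 3 is well defined, and we may assume that the sequence is infinite. Put

$$\lambda_k=\alpha_k\gamma_k=\frac{\theta\rho\,\alpha_ke_k^2}{\|s^k\|^2},\qquad\varepsilon_k=\lambda_k\|x^k-y^k\|,\qquad d_k=D_T(x^k). \tag{10}$$

Parts 1 and 2 verify (5), and Parts 3 and 4 each apply Lemma 2.

*Part 1: the Fejér inequality.* We have $x^{k+1}=P_{\mathcal X}(x^k-\lambda_ks^k)$. By (9) and (10), $\lambda_k\langle x^k-y^k,s^k\rangle\ge\rho e_k\varepsilon_k$ and $\lambda_k^2\|s^k\|^2=\theta\rho e_k\varepsilon_k$. Since $P_{\mathcal X}$ is nonexpansive, expanding $\|x^k-u-\lambda_ks^k\|^2$ gives, for all $u\in\mathcal X$,

$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-2\lambda_k\langle y^k-u,s^k\rangle-(2-\theta)\rho\,e_k\varepsilon_k . \tag{11}$$

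If $u\in\mathcal X$ is a solution, then $\langle y^k-u,s^k\rangle\ge0$. Hence $\|x^k-u\|$ converges for every such $u$, and $\sum e_k\varepsilon_k<\infty$.

Let $C$ be the intersection of $\mathcal X$ with a closed ball containing $\{x^k\}$. By Assumption 1(ii), there is $m$ such that every $T(v)$, $v\in C$, has an element of norm at most $m$. By (7) and Lemma 3(i), $\{y^k\}$ is bounded.

From (9) and (10) we get $\lambda_k\le\theta\alpha_k/\rho$, so $\varepsilon_k^2\le(\theta/\rho)\alpha_k^2\,e_k\varepsilon_k\to0$. For each $\eta>0$, Lemma 4(a) shows that $e_k$ is bounded away from zero on $\{k:d_k\ge\eta\}$, so $\varepsilon_k$ is summable over this set. This proves the last two conditions in (5).

*Part 2: $\liminf d_k=0$.* Suppose not. Then $\inf e_k>0$ by Lemma 4(a), and $\inf\alpha_k>0$ by Lemmas 3(ii) and 4(b). Since $e_k\varepsilon_k=\lambda_k\alpha_ke_k^2$, it follows that $\sum\lambda_k<\infty$.

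Monotonicity of $T$ gives $-\langle y^k-x^i,s^k\rangle\le m\|y^k-x^i\|\le R$, with $R$ independent of $i$ and $k$. Summing (11) with $u=x^i$, we obtain

$$\|x^j-x^i\|^2\le2R\sum_{k\ge i}\lambda_k\qquad(j>i).$$

So $\{x^k\}$ converges in norm. By Lemma 3(i), $\alpha_k$ is constant along a subsequence. Along it, $y^k$ and $s^k$ converge, by continuity of $F$ and of the resolvent. Then (10) keeps $\lambda_k$ away from zero on this subsequence, which contradicts $\sum\lambda_k<\infty$.

*Part 3: comparison with an exact proximal step.* Take $M$ from Lemma 1. We show that $D_M(x^k)\to0$.

Let $w\in M(u)$, so that $u\in C\subset\mathcal X$. Since $\langle x^k-y^k,s^k\rangle\ge0$, (4) gives

$$\langle x^k-u,w\rangle\le\langle y^k-u,s^k\rangle+2m\|x^k-y^k\|.$$

Inserting this in (11) and completing the square yields

$$\|x^{k+1}-u\|^2\le\|x^k-(u+\lambda_kw)\|^2+4m\varepsilon_k . \tag{12}$$

Given any $w_0\in M(u_0)$, use (P1) to write $u_0=u+\lambda_kw$ with $w\in M(u)$. Monotonicity gives $\langle w,w_0-w\rangle\ge0$, so $\|w\|^2\le\|w_0\|^2$. Add this to (12) and take the infimum over $(u_0,w_0)$ to get

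$$D_M(x^{k+1})\le D_M(x^k)+4m\varepsilon_k .$$

Along a good subsequence, choose $t^k\in T(v^k)$ with $x^k-v^k\to0$ and $t^k\to0$, and write $x^k=u^k+w^k$ with $w^k\in M(u^k)$. The points $u^k$ lie in the bounded set $C$, so (4) gives

$$\tfrac12D_M(x^k)\le\|w^k\|^2=\langle x^k-u^k,w^k\rangle\le\langle2v^k-x^k-u^k,t^k\rangle+2m\|x^k-v^k\|\to0 .$$

By Lemma 2, $D_M(x^k)\to0$ along the whole sequence.

*Part 4: the weak limit.* By (P2), every weak cluster point of a good subsequence is a solution, and it lies in $\mathcal X$. By Part 1 and (P3), all these points coincide. Good subsequences exist by Part 2, so they all converge weakly to one solution $p\in\mathcal X$.

Let $q$ be any weak cluster point of $\{x^k\}$. By Part 3 and (P2), $0\in M(q)$. Hence (12) with $(u,w)=(q,0)$ shows that

$$h_k:=\|x^k-q\|^2=\|x^k-p\|^2+2\langle x^k-p,p-q\rangle+\|p-q\|^2$$

satisfies $h_{k+1}\le h_k+4m\varepsilon_k$. Along every good subsequence, $h_k$ tends to $\lim_n\|x^n-p\|^2+\|p-q\|^2$. So $h_k$ converges by Lemma 2, and $q=p$ by (P3). The bounded sequence $\{x^k\}$ therefore converges weakly to $p$. □

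**Remark 2.** The part of this proof that corresponds to the argument of [8] consists only of Lemma 4, inequality (11) and the upper bound on $\alpha_k$. To see this, grant (A) and (B). Every subsequence has a further subsequence along which $\alpha_k$ either stays away from zero or tends to zero. Lemma 4(a) applies in the first case and Lemma 4(b) in the second. Thus $d_k\to0$, and (P2) and (P3) finish the proof.

Lemmas 1 and 2 and Parts 2–4 serve to dispense with (A) and (B). In finite dimensions Parts 1 and 2 suffice, because a subsequence then converges in norm to a solution $p\in\mathcal X$ and $\|x^k-p\|$ is nonincreasing.

## 5. Conclusions

We have proved the weak convergence theorem of Huang and Dong for their original step length rule, under Assumption 1 and with a projection set that contains a solution. The only outside results needed are the standard facts (P1)–(P3). The dependence of the forward–backward step on its step length enters only through the elementary bound (7). The search has to supply just one subsequence of approximate solutions, and inequality (12) then carries the conclusion to the whole sequence.
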